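\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Mm}{\mathfrak{M}_N}
\newcommand{\fs}{f^{\star}}
\newcommand{\fh}{\hat f}
\newcommand{\dist}{\operatorname{dist}}

\title{\bfseries Hellinger Risk for Separated Distributions:\\ A Spectral Characterization and Optimal Rates for Tree Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for density ratio estimation deteriorate as the ratio grows, and say nothing when the two distributions have disjoint supports. The balanced Hellinger risk remains well defined in this limit, and we determine how small it can be made. For an arbitrary class of separating sets, the minimax risk from $N$ observations per sample is $\Lambda_{2N}/N$ up to a factor of $17$, where $\Lambda_n$ is the largest eigenvalue of a one-inclusion graph on $n$ points. The only nontrivial rates are $1/N$ and $\sqrt{\kappa/N}$. Here $\kappa$ is the number of points that the class can hide, and it is not determined by the VC dimension or the growth function. For sums of axis-aligned trees with $S\ge3$ splits in $\R^d$, we also treat overlapping distributions whose log ratio takes the values $\pm B$. The minimax excess risk has exact order $\min\{e^{B/2}\rho,\sqrt\rho\}$, where $\rho=S\log(dN)/(N\log N)$, whenever $e^B$ and $1/\rho$ are at least a fixed power of $N$. Thus polynomially many input coordinates cost only a constant factor. For distributions separated by one split and $d\le 2N$, the optimal risk has order $\sqrt d/N$, whereas Hellinger tree boosting has worst-case risk at least of order $N^{-1/2}$ under every tuning.

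\medskip\noindent\textbf{Keywords:} Density ratio estimation, Hellinger risk, additive trees, one-inclusion graph, minimax rates
\end{abstract}

\section{Introduction}

The log density ratio $\fs=\log(dP/dQ)$ records which of two distributions an observation favors, and how strongly. When $P$ and $Q$ are far apart, its sign is often easy to learn but its magnitude is not. \citet{RXG} call this the density chasm. It arises, for example, when the samples are the two classes of a nearly noiseless classification problem.

\citet{LG} estimate $\fs$ by Newton boosting of the balanced Hellinger risk, using $K$ trees with $L$ leaves and clipping the output to $[-B,B]$. Their estimation error has order
\begin{equation}\label{eq:source}
e^{B/2}\,\frac{KL\log(dKL)\log N}{N}.
\end{equation}
They assume that the ratio and its reciprocal have sub-exponential tails, so $B$ can be of order $\log\log N$. The risk itself needs no such assumption. If a tree separates the supports of $P$ and $Q$, then $\fs=\pm\infty$ and the optimal risk is zero.

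This paper asks what happens at that end of the scale. \emph{How small can the Hellinger risk be made when the distributions are separated, or nearly so, and which property of the separating class decides the answer?}

Three features distinguish this question from classification. First, the loss is unbounded, so one confident mistake on a small set can dominate the risk. Second, counting labelings cannot settle it: two classes with the same growth function can have rates $1/N$ and $N^{-1/2}$. Third, the natural reduction, which multiplies an optimal classifier by a constant, turns out to be suboptimal. The magnitude of the estimate has to vary with the input.

\medskip\noindent\textbf{Contributions.}
\begin{enumerate}
\item \textbf{A characterization for every class.} Theorem~\ref{thm:spectral} identifies the minimax risk for separated pairs with a graph eigenvalue, up to an absolute constant and at every sample size. Theorem~\ref{thm:hiding} determines the growth of this eigenvalue from a combinatorial parameter, with best possible upper and lower constants. Corollary~\ref{cor:rates} lists all possible rates.
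\item \textbf{Optimal rates for tree ensembles.} Theorem~\ref{thm:ensemble} gives matching bounds in $N,K,L,d$ and $B$ for two-valued ratios. The factor $e^{B/2}$ in \eqref{eq:source} is necessary up to a saturation level, while both logarithms disappear in polynomial dimension. For a single split the factor $e^{B/2}$ disappears as well (Theorem~\ref{thm:trees}).
\item \textbf{A limit on classifiers and on boosting.} Theorem~\ref{thm:constant} bounds from below the risk of every estimator of constant magnitude. It applies to the algorithm of \citet{LG} when one split separates the distributions.
\end{enumerate}

\noindent\textbf{Paper organization.} Section~\ref{sec:setup} defines the model and two estimators. Section~\ref{sec:main} states the results, and Section~\ref{sec:related} compares them with earlier work. Section~\ref{sec:examples} computes examples. Appendix~\ref{sec:proofs} contains the proofs.

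\section{Problem Formulation and Algorithms}\label{sec:setup}

\subsection{Balanced Hellinger Risk and Separated Pairs}

We observe independent i.i.d.\ samples $X_1,\dots,X_N\sim P$ and $X_1',\dots,X_N'\sim Q$ on a space $\mathcal X$. For $f\colon\mathcal X\to[-\infty,\infty]$, the risk and excess risk are
\[
\cR[f]=\tfrac12\E_Pe^{-f/2}+\tfrac12\E_Qe^{f/2},\qquad \cE[f]=\cR[f]-\cR[\fs].
\]
Let $\cH$ be a class of measurable functions $\mathcal X\to\{\pm1\}$, not all constant. A pair $(P_0,Q_0)$ is \emph{separated} by $h$ if $P_0\{h=1\}=Q_0\{h=-1\}=1$. For $0<B\le\infty$, put $\eta=1/(1+e^B)$, and let $\cP_B(\cH)$ consist of the pairs
\begin{equation}\label{eq:model}
P=(1-\eta)P_0+\eta Q_0,\qquad Q=\eta P_0+(1-\eta)Q_0,
\end{equation}
where $(P_0,Q_0)$ is separated by some $h\in\cH$. These are exactly the pairs with $\fs=Bh$, and they satisfy $\cR[\fs]=2\sqrt{\eta(1-\eta)}$. They are mutually absolutely continuous for finite $B$ and separated for $B=\infty$. We study
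\[
\Mm(\cH,B)=\inf_{\fh}\ \sup_{(P,Q)\in\cP_B(\cH)}\E\,\cE[\fh],
\]
where the infimum is over all estimators, possibly randomized.

As in \citet{LG}, $\cF_{K,L}$ denotes the sums of at most $K$ axis-aligned trees on $\R^d$, each with at most $L\ge2$ leaves. With the convention $\operatorname{sgn}0=-1$, set
\[
\cH_{K,L}=\{\operatorname{sgn}f: f\in\cF_{K,L}\},\qquad S=K(L-1).
\]
Thus $S$ is the total number of splits. For $h\in\cH_{K,L}$ and finite $B$, the function $Bh$ is obtained by shifting, scaling and clipping a member of $\cF_{K,L}$. It therefore belongs to the clipped class to which \eqref{eq:source} applies.

\subsection{Pattern Graphs and Two Estimators}

Write $[n]=\{1,\dots,n\}$. For $y\in\{\pm1\}^n$, let $y^i$ be $y$ with coordinate $i$ flipped, and let $\dist$ be the Hamming distance. We view $V\subseteq\{\pm1\}^n$ as the graph joining its elements at distance one. Its largest adjacency eigenvalue is $\lambda(V)$, with $\lambda(\emptyset)=0$.

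Given two \emph{anchors} $a,b\in\mathcal X$ and points $x_1,\dots,x_n$, possibly repeated, define the \emph{pattern graph}
\[
V(a,b;x_1,\dots,x_n)=\{(h(x_1),\dots,h(x_n)): h\in\cH,\ h(a)=1,\ h(b)=-1\}.
\]
This is the one-inclusion graph of \citet{HLW} with two labels fixed. The anchors reflect the fact that two samples always reveal a point on each side. Let
\[
\Lambda_n=\max_{a,b,x_1,\dots,x_n}\lambda\bigl(V(a,b;x_1,\dots,x_n)\bigr).
\]
Appending a copy of $a$ shows that $\Lambda_n$ is nondecreasing. Let $v$ be the supremum of those $n\ge0$ for which some pattern graph is the whole cube. It differs from the VC dimension of $\cH$ by at most two. Let $\Gamma_n$ be the growth function, the largest number of labelings of $n$ points by $\cH$. We assume that the sets of labelings depend measurably on the points. For trees this holds because they depend only on the order of the points in each coordinate.

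\medskip\noindent\textbf{The Perron estimator.} To evaluate it at $x$:
\begin{enumerate}
\item Form $V=V(X_1,X_1';X_2,\dots,X_N,X_2',\dots,X_N',x)$.
\item On each connected component of $V$, let $\psi$ be the positive unit eigenvector of the adjacency matrix. Set $\psi=0$ outside $V$.
\item Let $y_\pm$ assign $+1$ to the $X_i$, $-1$ to the $X_i'$, and $\pm1$ to $x$. Return $\fh(x)=2\log\bigl(\psi(y_+)/\psi(y_-)\bigr)$, reading $0/0$ as $1$.
\end{enumerate}

\noindent\textbf{The Gibbs estimator.} This estimator allows overlap and has a parameter $0<B<\infty$. Draw independent fair signs $Y_1,\dots,Y_N$, and put $Z_i=X_i$ if $Y_i=1$ and $Z_i=X_i'$ otherwise. Let $U$ be the set of labelings of $(Z_1,\dots,Z_N,x)$ by $\cH$, and define
\begin{equation}\label{eq:gibbs}
\phi(y)=\sum_{u\in U}e^{-B\dist(y,u)/2},\qquad
\fh_B(x)=2\log\frac{\phi(Y_1,\dots,Y_N,+1)}{\phi(Y_1,\dots,Y_N,-1)}.
\end{equation}
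Both estimators enumerate labelings, and we make no claim about their computational efficiency.

\section{Main Results}\label{sec:main}

We first treat separated pairs for an arbitrary class, then tree ensembles with and without overlap, and finally estimators of constant magnitude. Throughout, $c$ and $C$ are positive absolute constants.

\subsection{Spectral Characterization}

\begin{theorem}[Minimax risk for separated pairs]\label{thm:spectral}
For every class $\cH$ and every $N\ge1$,
\[
\frac{\Lambda_{2N}}{17N}\le\Mm(\cH,\infty)\le\frac{\Lambda_{2N}}{N}.
\]
The Perron estimator satisfies the upper bound. Moreover, for $N\ge2$ and $0<\delta<1$, there is an estimator $\bar f$ such that, for every pair in $\cP_\infty(\cH)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:hp}
\cR[\bar f]\le12\left(\frac{\Lambda_{2N}}N+\sqrt{\frac{\log(4/\delta)}N}\right).
\end{equation}
\end{theorem}

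An eigenvalue appears because the two losses $e^{-f/2}$ and $e^{f/2}$ have product one. An edge of the pattern graph represents two labelings that the data cannot distinguish, and a prediction charges some $w$ to one endpoint and $1/w$ to the other. The smallest achievable maximum charge at a vertex is $\lambda(V)$.

\subsection{The Hiding Number and the Possible Rates}

A $k\times m$ \emph{hiding array} consists of anchors $a,b$, points $x_{r,s}$ and signs $\sigma_{r,s}$, for $r\in[k]$ and $s\in[m]$, with the following property. For every $(s_1,\dots,s_k)\in[m]^k$, some $h\in\cH$ satisfies $h(a)=1$, $h(b)=-1$, and
\[
h(x_{r,s})\ne\sigma_{r,s}\quad\Longleftrightarrow\quad s=s_r.
\]
Thus the class can place one exception anywhere in each row. The \emph{hiding number} $\kappa$ is the supremum of those $k\ge0$ for which such arrays exist for every $m$. The first column of an array with $m=2$ is shattered, so $\kappa\le v$.

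Let $\xi_k$ be the largest eigenvalue of the symmetric tridiagonal matrix $J_k$ with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt k$. Equivalently, $\xi_k$ is the largest zero of the Hermite polynomial $\mathrm{He}_{k+1}$. We have $\sqrt k\le\xi_k\le2\sqrt k$.

\begin{theorem}[Growth of the eigenvalue]\label{thm:hiding}
If $\kappa=0$, then $\Lambda_n$ is bounded. If $\kappa\ge1$ and $v<\infty$, then
\[
\sqrt\kappa\le\liminf_{n\to\infty}\frac{\Lambda_n}{\sqrt n}\le\limsup_{n\to\infty}\frac{\Lambda_n}{\sqrt n}\le\xi_\kappa.
\]
For every $\kappa\ge1$, each of the two bounds is attained by some class.
\end{theorem}

The VC dimension must be finite, but its value does not enter these bounds. Combining Theorems~\ref{thm:spectral} and~\ref{thm:hiding} gives a complete list of rates.

\begin{corollary}[Possible rates]\label{cor:rates}
Exactly one of the following holds.
\begin{enumerate}
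\item $v=0$, and $\Mm(\cH,\infty)=0$.
\item $v\ge1$ and $\kappa=0$, and $N\,\Mm(\cH,\infty)$ is bounded away from zero and infinity.
\item $v<\infty$ and $\kappa\ge1$, and $\frac1{13}\sqrt{\kappa/N}\le\Mm(\cH,\infty)\le3\sqrt{\kappa/N}$ for all large $N$.
\item $v=\infty$, and $\Mm(\cH,\infty)\ge2/17$ for all $N$.
\end{enumerate}
\end{corollary}

\subsection{Tree Ensembles}

To allow overlap, and to let $K$, $L$ and $d$ grow with $N$, we use the following bound. It requires no assumption on the distributions.

\begin{theorem}[Oracle inequality]\label{thm:oracle}
For all $P$, $Q$ and $0<B<\infty$, the Gibbs estimator satisfies
\[
\E\,\cR[\fh_B]\le\inf_{h\in\cH}\cR[Bh]+\frac{4\sinh(B/2)}{B}\cdot\frac{\log\Gamma_{N+1}}{N+1}.
\]
\end{theorem}

When $B$ has order $\log N$, the denominator $B$ cancels a logarithm in $\log\Gamma_{N+1}$. For ensembles the resulting bound is optimal.

\begin{theorem}[Minimax rate for ensembles]\label{thm:ensemble}
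Let $S=K(L-1)\ge3$, $N\ge3$, $0<\gamma<1$, and
\[
\rho=\frac SN\cdot\frac{\log(dN)}{\log N}.
\]
If $\rho\le N^{-\gamma}$ and $\max\{7,\gamma\log N\}\le B\le\infty$, then
\[
c\min\{e^{B/2}\rho,\sqrt\rho\}\le\Mm(\cH_{K,L},B)\le\frac{18}\gamma\min\{e^{B/2}\rho,\sqrt\rho\}.
\]
The lower bound holds whenever $\rho\le1$ and $B\ge7$.
\end{theorem}

The factor $e^{B/2}$ in \eqref{eq:source} is therefore intrinsic to the clipped tree class until $e^B$ reaches $1/\rho$. Larger ratios do not change the order of the risk. If $d$ is at most a fixed power of $N$, the rate for separated pairs is $\sqrt{S/N}$, as in dimension one.

The next theorem identifies the hiding number of an ensemble: it takes two splits to hide a point, in every dimension. It also treats a single split.

\begin{theorem}[Hiding number of ensembles, and stumps]\label{thm:trees}
Let $\cH=\cH_{K,L}$ and $d\ge1$.
\begin{enumerate}
\item We have $\lfloor(S-1)/2\rfloor\le\kappa\le\lfloor S/2\rfloor$. If $S\ge3$ is odd, then $\Lambda_n/\sqrt n\to\xi_{(S-1)/2}$.
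\item If $S=1$, then $\sqrt{\min\{d,n\}}\le\Lambda_n\le2\sqrt{2d}$. Hence $\Mm(\cH,\infty)$ has order $\sqrt d/N$ for $d\le2N$. Moreover, $\Mm(\cH,B)\le Cd/N$ for every $B\ge1$.
\end{enumerate}
\end{theorem}

\subsection{Estimators of Constant Magnitude}

An estimator has \emph{constant magnitude} if $|\fh(x)|$ does not depend on $x$. It may depend on the data, and the sign of $\fh$ is unrestricted.

\begin{theorem}[Cost of constant magnitude]\label{thm:constant}
Every estimator of constant magnitude satisfies
\[
\sup_{(P,Q)\in\cP_\infty(\cH)}\E\,\cR[\fh]\ge\frac1{14}\sqrt{\frac{\min\{v,N\}}N}.
\]
In particular, run Algorithm~1 of \citet{LG} with a fixed tie-breaking rule, and with allowed split points that contain a split separating the two samples whenever one exists. For every choice of its tuning parameters, its worst-case expected risk over $\cP_\infty(\cH_{1,2})$ is at least $1/(14\sqrt N)$.
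\end{theorem}

For stumps in fixed dimension, this algorithm thus needs at least of order $\varepsilon^{-2}$ observations to guarantee risk $\varepsilon$, although order $\varepsilon^{-1}$ suffices. Constant magnitude is also suboptimal for larger ensembles. For $d\ge2S$ we have $v\ge S\lfloor\log_2(d/S)\rfloor$, by Lemma~\ref{lem:balls}. When $d=N$ and $3\le S\le\sqrt N$, every rescaled classifier therefore loses a factor of order $\sqrt{\log N}$ against Theorem~\ref{thm:ensemble}.

\section{Related Work and Discussion}\label{sec:related}

\subsection{Direct Density Ratio Estimation}

The balanced Hellinger risk is the exponential loss of confidence-rated boosting \citep{SS} with equal class weights. \citet{AXM} use it to fit density ratios by additive trees, and \citet{LG} give the finite-sample analysis that prompted this paper. \citet{XYH} and \citet{LFSG} estimate unbounded ratios under tail or moment conditions, which exclude separated pairs. \citet{RXG} address distant distributions by inserting intermediate ones.

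Our model complements these works. The ratio takes only two values, but their size and the input distributions are unrestricted. In particular, Theorem~\ref{thm:constant} does not conflict with the rates of \citet{LG} for smooth ratios with light tails.

\subsection{One-Inclusion Prediction and Aggregation}

\citet{HLW} orient the one-inclusion graph to obtain classification error of order $v/N$. Rescaling their classifier gives Hellinger risk of order $\sqrt{v/N}$, which Theorem~\ref{thm:constant} shows to be the limit of that approach. We use their leave-one-out argument with eigenvector weights in place of an orientation. The conversion to the high-probability bound \eqref{eq:hp} is the method of \citet{ACSZ}. Recent leave-one-out results cover agnostic classification \citep{MQZ} and bounded losses over finite classes \citep{GQ}. They are stated in terms of the VC dimension or the size of the class, which do not determine the present rate.

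A one-row hiding array is an anchored star set in the sense of \citet{HY}. For star number $\mathfrak s$, the consistent hypotheses disagree on a region of mass $O(\mathfrak s/N)$ \citep{Han}. Predicting zero there already gives a rate $1/N$, but it yields $d/N$ for stumps instead of $\sqrt d/N$.

The Gibbs estimator is an exponential-weights rule, close to the log-ratio predictor of \citet{FMS} and to the aggregating algorithm of \citet{Vovk}. See \citet{HRW} for a recent leave-one-out analysis of exponential weights. Standard exp-concavity bounds give a remainder of order $e^{B/2}(\log M)/N$ for $M$ candidates. The extra factor $1/B$ in Theorem~\ref{thm:oracle} uses the fact that the comparators take only two values.

\subsection{Eigenvalues of Subgraphs of the Cube}

\citet{FT}, \citet{Sam} and \citet{BLL} bound $\lambda(V)$ in terms of $|V|$. The closest result to Theorem~\ref{thm:hiding} is that $|V|=O(n^k)$ implies $\lambda(V)\le(\xi_k+o(1))\sqrt n$, with equality for Hamming balls \citep[Theorem~4 and Lemma~14]{BLL}. For pattern graphs of a VC class, we obtain this conclusion from $\kappa\le k$. This hypothesis follows from $\Gamma_n=O(n^k)$, but it allows growth of any polynomial degree. Our proof uses nested sets of high-degree vertices, as theirs does. We replace their compressions, which can increase $\kappa$, by a counting argument for alternating walks.

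Hiding arrays are finite analogues of the ict-patterns that define dp-rank in model theory \citep{She}. The hiding number differs from the local dp-rank of \citet{GH}, which counts cuts. A threshold makes one cut but hides no point.

\subsection{Future Work}
\begin{itemize}
\item We do not know whether a greedy tree algorithm attains the rate in Theorem~\ref{thm:ensemble}.
\item Our bounds for ensembles need not match when $B=o(\log N)$.
\item It remains to extend Theorem~\ref{thm:spectral} to classes of log ratios with arbitrary real values.
\end{itemize}

\section{Examples}\label{sec:examples}

The following calculations are exact. We report no simulations.

\medskip\noindent\textbf{One threshold.} For $d=S=1$, pattern graphs are unions of paths, and $\Lambda_n=2\cos(\pi/(n+2))$. A simple rate-optimal estimator returns $0$ in the gap between the samples and the appropriate infinite value on each side. For atomless separated distributions its expected risk is $1/(N+1)$.

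\medskip\noindent\textbf{Small trees.} For one tree with $4$, $6$ or $8$ leaves, Theorem~\ref{thm:trees} gives $\Lambda_n^2/n\to1$, $3$ or $3+\sqrt6$, respectively, in every fixed dimension.

\medskip\noindent\textbf{Equal growth functions, different rates.} Let $\mathcal X$ consist of $k$ copies of $\R$ and two points $a,b$ with fixed labels $+1,-1$. Let $\cH$ place one increasing threshold on each line, and let $\cH'$ label at most one point of each line positively. On $n_r$ distinct points of line $r$, both classes give $n_r+1$ labelings. They thus have the same growth function, and both have $v=k$.

For $\cH$, all degrees are at most $2k$. Hence $k\le\Lambda_n\le2k$ for $n\ge k$, and the rate is $k/N$. For $\cH'$, the extremal pattern graphs are Cartesian products of stars, with eigenvalue $\sum_r\sqrt{n_r}$. Hence $\Lambda_n\sim\sqrt{kn}$, and the rate is $\sqrt{k/N}$. The lines give hiding arrays with $k$ rows, and the lower bound in Theorem~\ref{thm:hiding} then forces $\kappa=k$. So $\cH'$ attains that bound.

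\appendix
\section{Proofs}\label{sec:proofs}

We use the variational formula
\[
\lambda(V)=\max_{\|\psi\|_2=1}\ \sum_{\text{edges }\{y,z\}}2\psi(y)\psi(z).
\]
The maximum is attained at some $\psi\ge0$, so passing to a subgraph does not increase $\lambda$.

\subsection{Proof of the Spectral Characterization}

The following lemma supplies the lower bounds for all $B$.

\begin{lemma}\label{lem:lower}
For $1\le n\le2N$ and $0<B\le\infty$,
\[
\Mm(\cH,B)\ge\frac{1-\eta}{2N+1}\left(\frac{\Lambda_n}{2e}-ne^{-B/2}\right).
\]
\end{lemma}

\begin{proof}
Choose $V=V(a,b;x_1,\dots,x_n)$, nonempty, with $\lambda(V)=\Lambda_n$. For $y\in V$ and $i\in[2N+1]$, define
\[
T_y^+(i)=\begin{cases}x_i,&i\le n,\ y_i=1,\\ a,&\text{otherwise},\end{cases}
\qquad
T_y^-(i)=\begin{cases}x_i,&i\le n,\ y_i=-1,\\ b,&\text{otherwise}.\end{cases}
\]
Let $I$ be uniform on $[2N+1]$. The laws of $T_y^+(I)$ and $T_y^-(I)$ are separated by any $h$ realizing $y$. Through \eqref{eq:model} they define a pair $(P_y,Q_y)\in\cP_B(\cH)$. Its excess risk is
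\[
\cE_y[f]=\E\,\chi\bigl(f(T_y^+(I))\bigr)+\E\,\chi\bigl(-f(T_y^-(I))\bigr),
\]
where $\chi(t)=\frac12(1-\eta)e^{-t/2}+\frac12\eta e^{t/2}-\sqrt{\eta(1-\eta)}\ge0$ and $0\cdot\infty=0$. Since $\sqrt{\eta(1-\eta)}=(1-\eta)e^{-B/2}$, dropping the anchor terms gives
\begin{equation}\label{eq:pointwise}
\cE_y[f]\ge\frac{1-\eta}{2N+1}\sum_{i=1}^n\left(\tfrac12e^{-y_if(x_i)/2}-e^{-B/2}\right).
\end{equation}

We generate the samples for all $y$ on one probability space. Each of the $2N$ observations uses its own copy of $I$ and its own coin choosing between $T_y^+$ and $T_y^-$. These variables, and any randomization of the estimator, are shared by all $y$. Let $\fh_y$ be the resulting estimate. Let $\Omega_i$ be the event that no copy of $I$ equals $i$. Then
\begin{equation}\label{eq:coupling}
\mathbb P(\Omega_i)=\Bigl(1-\frac1{2N+1}\Bigr)^{2N}\ge\frac1e,
\qquad \fh_y=\fh_{y^i}\ \text{ on }\Omega_i\text{ whenever }y,y^i\in V.
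\end{equation}
Let $\psi\ge0$ attain the variational formula. On $\Omega_i$, the arithmetic--geometric mean inequality gives, for every edge $\{y,y^i\}$,
\[
\psi(y)^2e^{-y_i\fh_y(x_i)/2}+\psi(y^i)^2e^{y_i\fh_{y^i}(x_i)/2}\ge2\psi(y)\psi(y^i).
\]
This also holds for infinite predictions. Taking expectations and summing over edges yields
\[
\sum_{y\in V}\psi(y)^2\sum_{i=1}^n\E\,e^{-y_i\fh_y(x_i)/2}\ge\Lambda_n/e.
\]
Averaging \eqref{eq:pointwise} under the prior $\psi^2$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
The lower bound is Lemma~\ref{lem:lower} with $n=2N$ and $B=\infty$, since $2e(2N+1)\le17N$.

For the upper bound, evaluate the Perron estimator at a fresh $X_{N+1}\sim P$. The true labeling $y$ lies in $V$ almost surely. If $i$ is the coordinate of $X_{N+1}$, then $e^{-\fh(X_{N+1})/2}=\psi(y^i)/\psi(y)$. The eigenvalue equation on the component of $y$ gives
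\[
\sum_{i=1}^{2N-1}\frac{\psi(y^i)}{\psi(y)}\le\lambda(V)\le\Lambda_{2N}.
\]
The construction commutes with permutations of the coordinates, and $X_2,\dots,X_{N+1}$ are exchangeable. Therefore
\begin{equation}\label{eq:loo}
\E\bigl[e^{-\fh(X_{N+1})/2}\bigm|X_1,\{X_2,\dots,X_{N+1}\},X_1',\dots,X_N'\bigr]\le\Lambda_{2N}/N,
\end{equation}
where the braces denote the unordered sample. The same argument applies to $Q$, which proves the upper bound.

For \eqref{eq:hp}, put $\tau=\log(4/\delta)$. If $\tau>N$, take $\bar f=0$. Otherwise let $M=\sqrt{N/\tau}$. Let $g_t$ be the Perron estimator from the first $t$ observations of each sample, clipped to $[-2\log M,2\log M]$. Let $\bar f$ be the average of $g_t$ over $\lfloor N/2\rfloor\le t\le N-1$. There are $T\ge N/2$ such indices, each at least $N/3$.

Put $W_t=e^{-g_t(X_{t+1})/2}\in[0,M]$. By convexity, any $W\in[0,M]$ with mean $\mu$ satisfies
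\begin{equation}\label{eq:mgf}
\E e^{-W/M}\le e^{-\mu/(2M)},\qquad \E e^{W/M}\le e^{2\mu/M}.
\end{equation}
Condition on the sample from $Q$. Given $X_1,\dots,X_t$, the mean of $W_t$ is $\E_Pe^{-g_t/2}$. Iterating the first bound in \eqref{eq:mgf} and applying Markov's inequality gives, with probability at least $1-\delta/4$,
\[
\sum_t\E_Pe^{-g_t/2}\le2\sum_tW_t+2M\tau.
\]
Next let $\cG_t$ be generated by $X_1$, $\{X_2,\dots,X_{t+1}\}$ and $X_{t+2},\dots,X_N$. Then $\cG_t\subseteq\cG_{t-1}$, and $W_t$ is $\cG_{t-1}$-measurable. Clipping adds at most $1/M$ to the loss, so \eqref{eq:loo} gives $\E[W_t\mid\cG_t]\le3\Lambda_{2N}/N+1/M$. The second bound in \eqref{eq:mgf}, iterated in reverse time, gives with probability at least $1-\delta/4$
\[
\sum_tW_t\le2T(3\Lambda_{2N}/N+1/M)+M\tau.
\]
By Jensen's inequality, $\E_Pe^{-\bar f/2}\le12\Lambda_{2N}/N+4/M+8M\tau/N$. This equals the right-hand side of \eqref{eq:hp}. Repeating the argument for $Q$ completes the proof.
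\end{proof}

\subsection{Proof of the Eigenvalue Asymptotics}

Suppose that $\kappa=k<\infty$. Given a pattern graph $V$ on $n$ points and $y\in V$, call a tuple $(c_1,\dots,c_{k+1})\in[n]^{k+1}$ \emph{reachable} if some $z\in V$ with $\dist(y,z)\le2k+1$ differs from $y$ at every $c_r$.

\begin{lemma}\label{lem:reachable}
For every $\beta>0$ there is $n_0$ such that, for all $n\ge n_0$ and all such $V$ and $y$, fewer than $\beta n^{k+1}$ tuples are reachable.
\end{lemma}

\begin{proof}
Choose $m$ for which no $(k+1)\times m$ hiding array exists. Suppose that at least $\beta n^{k+1}$ tuples are reachable, and fix a witness $z(c)$ for each reachable $c$. Draw $C_{r,s}$ independently and uniformly from $[n]$, for $r\in[k+1]$ and $s\in[m]$. A \emph{transversal} is a tuple $(C_{1,s_1},\dots,C_{k+1,s_{k+1}})$.

All transversals are reachable with probability at least $\beta^{m^{k+1}}$. This is the box inequality of \citet{Erd}, and it is proved as follows. Start with one entry per row, and expand the rows to $m$ entries one at a time. Given the other rows, the new event is an intersection of $m$ independent events of equal probability. By Jensen's inequality, its probability is at least the $m$-th power of the previous one.

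An entry outside a given transversal $c$ is independent of $c$. Hence the probability that $c$ is reachable and that $z(c)$ differs from $y$ at this entry is at most $(2k+1)/n$. There are at most $(k+1)m^{k+2}$ choices of transversal and entry. For large $n$, some outcome therefore has all transversals reachable and no such extra difference. The points indexed by $C_{r,s}$, with signs $y_{C_{r,s}}$, then form a $(k+1)\times m$ hiding array. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hiding}]
A vertex of degree $m$ in a pattern graph gives a $1\times m$ hiding array. If $\kappa=0$, the degrees are therefore bounded, and so is $\Lambda_n$.

Now let $\kappa=k\ge1$ and $v<\infty$. Take a hiding array with $k$ rows and $\lfloor n/k\rfloor+1$ columns, and omit its last column. The pattern graph of the remaining points contains every labeling with at most one exception per row. These labelings form a Cartesian product of $k$ stars, so $\Lambda_n\ge k\sqrt{\lfloor n/k\rfloor}$. This proves the lower bound.

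For the upper bound, fix $0<\varepsilon<1$. Let $n\ge4k/\varepsilon$ be large enough for Lemma~\ref{lem:reachable} with $\beta=(\varepsilon/2)^{k+1}$, and let $V$ be a pattern graph on $n$ points. A subset of the cube with VC dimension at most $v$ can be oriented with all in-degrees at most $v$ \citep{HLW}. Fix such an orientation of $V$. We split its edges into a part with small degrees and a part with the level structure of a Hamming ball.

\emph{Step 1: walks.} Consider walks from a fixed vertex $y$ with $k+1$ forward steps and at most $k$ backward steps, subject to two rules:
\begin{itemize}
\item a forward step flips a coordinate not used earlier in the walk;
\item a backward step does not flip the coordinate of an earlier forward step.
\end{itemize}
Each forward coordinate is flipped exactly once, so the tuple of forward coordinates is reachable. Suppose that such walks can be built with at least $\varepsilon n$ candidate edges at every forward step. The first rule excludes at most $2k$ candidates, leaving at least $\varepsilon n/2$. Choosing the backward steps by a fixed rule, we obtain at least $(\varepsilon n/2)^{k+1}$ distinct reachable tuples. By Lemma~\ref{lem:reachable}, no such construction exists.

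\emph{Step 2: levels.} Put $V_0=V$, and let $V_{j+1}$ be the set of vertices with at least $\varepsilon n$ out-neighbors in $V_j$. By induction $V_{j+1}\subseteq V_j$. From a vertex of $V_j$ one can take $j$ forward steps with at least $\varepsilon n$ candidates each. Step~1 thus gives $V_{k+1}=\emptyset$.

Assign level $\ell\in\{0,\dots,k\}$ to the vertices of $V_{k-\ell}\setminus V_{k-\ell+1}$. A vertex of level $\ell$ has fewer than $\varepsilon n$ out-neighbors of level at most $\ell$. Call the edges to these neighbors \emph{discarded}. Every other edge strictly increases the level.

\emph{Step 3: in-degrees.} For $\ell\in[k]$, let $E_\ell$ consist of the other edges whose head has level $\ell$. Their tails have smaller level. Remove edges from $E_\ell$ by the following operations for as long as possible:
\begin{itemize}
\item if a tail has fewer than $\varepsilon n$ edges left, remove them and call them \emph{discarded};
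\item if a head has at most $\ell$ edges left, remove them and call them \emph{kept}.
\end{itemize}
We claim that this exhausts $E_\ell$. Otherwise a nonempty set of edges remains, in which every tail has at least $\varepsilon n$ edges and every head has at least $\ell+1$. Start at a tail and alternate $\ell+1$ forward steps with $\ell$ backward steps along these edges. Before a backward step at most $\ell$ forward coordinates have been used, so some incoming edge obeys the second rule. The walk ends in $V_{k-\ell}$, from where it can take $k-\ell$ further forward steps. This contradicts Step~1 and proves the claim.

Each vertex is the subject of at most one operation for each $\ell$. Hence a vertex of level $\ell$ has at most $\ell$ incoming kept edges, and every vertex has at most $D=(k+1)\varepsilon n$ outgoing discarded edges.

\emph{Step 4: the quadratic form.} Let $\|\psi\|_2=1$. For an edge $u\to z$ and any $t>0$,
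\begin{equation}\label{eq:amgm}
2\psi(u)\psi(z)\le t\,\psi(u)^2+t^{-1}\psi(z)^2.
\end{equation}
With $t=\sqrt{v/D}$, the discarded edges contribute at most $2\sqrt{vD}$ in total.

For the kept edges, let $(p_0,\dots,p_k)$ be the positive eigenvector of $J_k$. Put $w_\ell=\sqrt\ell\,p_\ell/p_{\ell-1}$ for $\ell\in[k]$, and $w_{k+1}=0$. The eigenvalue equations read
\[
w_1=\xi_k,\qquad w_{\ell+1}+\ell/w_\ell=\xi_k\quad(\ell\in[k]).
\]
The sequence $w_\ell$ is decreasing. Indeed $w_2<w_1$, and $w_\ell<w_{\ell-1}$ implies $\ell/w_\ell>(\ell-1)/w_{\ell-1}$, hence $w_{\ell+1}<w_\ell$.

For a kept edge from level $\ell$ to level $\ell'\ge\ell+1$, apply \eqref{eq:amgm} with $t=w_{\ell+1}/\sqrt n$, and note that $t^{-1}\le\sqrt n/w_{\ell'}$. A vertex $z$ of level $\ell$ has at most $n$ outgoing and at most $\ell$ incoming kept edges. The total coefficient of $\psi(z)^2$ is therefore at most
\[
\sqrt n\,(w_{\ell+1}+\ell/w_\ell)=\xi_k\sqrt n,
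\]
where the second summand is absent for $\ell=0$. Altogether,
\[
\lambda(V)\le\bigl(\xi_k+2\sqrt{v(k+1)\varepsilon}\bigr)\sqrt n.
\]
Letting $n\to\infty$ and then $\varepsilon\to0$ proves the upper bound.

The class $\cH'$ of Section~\ref{sec:examples} attains the lower bound. Trees with $2k+1$ splits attain the upper bound, as shown in the proof of Theorem~\ref{thm:trees} below.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
If $v=0$, pattern graphs have no edges. If $v\ge1$, then $\Lambda_n\ge1$. If $v=\infty$, then $\Lambda_n=n$ and $\kappa=\infty$. Together with $\kappa\le v$ and $\xi_\kappa\le2\sqrt\kappa$, Theorems~\ref{thm:spectral} and~\ref{thm:hiding} give the four cases.
\end{proof}

\subsection{Proofs for Tree Ensembles}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Put $n=N+1$, and add an independent copy $(Z_n,Y_n)$ of the i.i.d.\ pairs $(Z_i,Y_i)$. Then $\cR[f]=\E e^{-Y_nf(Z_n)/2}$ for fixed $f$. Write $Y=(Y_1,\dots,Y_n)$ and take $x=Z_n$ in \eqref{eq:gibbs}. By exchangeability,
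\[
n\,\E\,\cR[\fh_B]=\E\sum_{i=1}^n\frac{\phi(Y^i)}{\phi(Y)}.
\]
Define the probability weights $\pi(u)=e^{-B\dist(Y,u)/2}/\phi(Y)$ on $U$. Flipping a coordinate decreases the distance to $u$ in $\dist(Y,u)$ cases and increases it in the others. Hence
\[
\sum_{i=1}^n\frac{\phi(Y^i)}{\phi(Y)}=ne^{-B/2}+2\sinh(B/2)\sum_{u\in U}\pi(u)\dist(Y,u).
\]
Fix $h\in\cH$, and let $u^\star\in U$ be its labeling. Then $n\cR[Bh]=ne^{-B/2}+2\sinh(B/2)\,\E\dist(Y,u^\star)$. With $\Delta_u=\dist(Y,u)-\dist(Y,u^\star)$, we obtain
\begin{equation}\label{eq:identity}
\E\,\cR[\fh_B]-\cR[Bh]=\frac{2\sinh(B/2)}n\,\E\sum_{u\in U}\pi(u)\Delta_u,
\qquad \pi(u)\le e^{-B\Delta_u/2}.
\end{equation}
The inequality holds because $\phi(Y)$ contains the term of $u^\star$. It gives
\[
\sum_u\pi(u)\Delta_u\le\frac2B\sum_u\pi(u)\log\frac1{\pi(u)}\le\frac2B\log\Gamma_n,
\]
which proves the theorem.
\end{proof}

Let $\mathsf B(n,k)$ be the set of labelings with at most $k$ positive entries, where $1\le k\le n$. On functions of the number of positive entries, its adjacency operator is represented in an orthonormal basis by a tridiagonal matrix. The off-diagonal entries are $\sqrt{\ell(n-\ell+1)}$ for $\ell\in[k]$. Entrywise comparison with $J_k$ gives
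\begin{equation}\label{eq:ball}
\lambda(\mathsf B(n,k))\ge\xi_k\sqrt{n-k+1}\ge\sqrt{k(n-k+1)}.
\end{equation}

\begin{lemma}\label{lem:balls}
The class $\cH_{K,L}$ has the following properties for every $n\ge1$.
\begin{enumerate}
\item $\Gamma_n\le(Ld(n+1))^S(n+1)^{KL}$. In particular, $v<\infty$.
\item Some pattern graph contains $\mathsf B(n,\lfloor(S-1)/2\rfloor)$.
\item If $j\ge1$ is an integer and $(n+1)^j\le d$, some pattern graph contains $\mathsf B(n,Sj)$.
\item If $d\ge2S$, then $v\ge S\lfloor\log_2(d/S)\rfloor$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) A tree is built by $L-1$ successive splits, some possibly trivial. Each chooses a leaf, a coordinate and one of at most $n+1$ positions. Once the $K$ partitions of the points are fixed, the values of the ensemble are linear in at most $KL$ parameters. Sauer's lemma bounds the number of their sign patterns by $(n+1)^{KL}$.

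(2) Place $b,x_1,\dots,x_n,a$ in this order on the first axis. A labeling in the ball, together with the anchor labels, has at most $S$ sign changes. A step function with at most $S$ jumps is a sum of $K$ step functions with at most $L-1$ jumps each.

(3) There are at most $(n+1)^j$ subsets of $[n]$ of size at most $j$. Assign a coordinate to each, and let $x_i$ have value $1$ in that coordinate if $i$ belongs to the subset, and $0$ otherwise. Take $a=(1,\dots,1)$ and $b=0$. Every set of size at most $Sj$ is a union of $S$ of these subsets. A tree with $L$ leaves can compute the maximum of $L-1$ binary coordinates. The sum of $K$ such trees is positive at $a$ and on the union, and zero at $b$ and the other points.

(4) Use the construction in (3) with $S$ disjoint blocks of $\lfloor\log_2(d/S)\rfloor$ points, and one coordinate for every subset of every block.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ensemble}]
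Since $\rho\le1$, we have $L\le S+1\le N+1$. Also $KL\le2S$ and $N+2\le N^2$. Lemma~\ref{lem:balls}(1) thus gives
\[
\log\Gamma_{N+1}\le S\log d+4S\log(N+2)\le8N\rho\log N.
\]
Use the Gibbs estimator with parameter $B'=\min\{B,\log(1/\rho)\}\ge\gamma\log N$. The remainder in Theorem~\ref{thm:oracle} is at most
\[
\frac{16}\gamma e^{B'/2}\rho=\frac{16}\gamma\min\{e^{B/2}\rho,\sqrt\rho\}.
\]
Let $\fs=Bh$. If $B'=B$, then $\cE[B'h]=0$. Otherwise $e^{-B'}=\rho$, and
\[
\cE[B'h]\le(1-\eta)e^{-B'/2}+\eta e^{B'/2}\le2\sqrt\rho.
\]
This proves the upper bound.

For the lower bound, put $t=\log d/\log(2N+1)$ and $k=\max\{\lfloor(S-1)/2\rfloor,S\lfloor t\rfloor\}$. Since $2N+1\le N^2$, we have $N\rho\le S(1+2t)$. Moreover, $k\ge S/4$, and $k\ge St/2$ if $t\ge1$. It follows that
\[
N\rho/12\le k\le N\rho\le N.
\]
Take $n=\min\{2N,\lfloor ke^B/256\rfloor\}$, with $n=2N$ if $B=\infty$. As $B\ge7$, we have $n\ge2k$. Lemma~\ref{lem:balls}(2)--(3) and \eqref{eq:ball} give $\Lambda_n\ge\sqrt{kn/2}$, so $\Lambda_n/(2e)\ge\sqrt{kn}/8$. On the other hand, $ne^{-B/2}\le\sqrt{kn}/16$. Lemma~\ref{lem:lower} now yields
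\[
\Mm(\cH_{K,L},B)\ge\frac{\sqrt{kn}}{96N}.
\]
Since $n\ge\min\{2N,ke^B/512\}$ and $k\ge N\rho/12$, the lower bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
(1) The ball $\mathsf B(km,k)$ contains the labelings of a $k\times m$ hiding array. Lemma~\ref{lem:balls}(2) thus gives $\kappa\ge\lfloor(S-1)/2\rfloor$.

Conversely, take a hiding array with $k$ rows and sufficiently many columns. Passing to subsets of the rows preserves the hiding property. We can therefore arrange the following, while keeping three entries in each row.
\begin{itemize}
\item The signs $\sigma_{r,s}$ are constant in each row, by the pigeonhole principle.
\item For each coordinate and each two rows, all values in one row are at most all values in the other. To achieve this, compare the two medians. Keep the lower half of the row with the smaller median and the upper half of the other.
\item Every coordinate is weakly monotone along every row, by repeated use of the Erd\H{o}s--Szekeres theorem on monotone subsequences.
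\end{itemize}
Consider an ensemble whose exception in each row is the middle entry. Its sign changes twice along each row, and each change requires a change in the outcome of one of its splits. A split changes outcome in at most one row by the second property, and at most once in that row by the third. Hence $2k\le S$.

For odd $S=2k+1\ge3$, we conclude that $\kappa=k$. The upper bound of Theorem~\ref{thm:hiding} gives $\limsup\Lambda_n/\sqrt n\le\xi_k$. Lemma~\ref{lem:balls}(2) and \eqref{eq:ball} give the matching lower limit.

(2) Let $x_1,\dots,x_m$ be standard basis vectors, with $m=\min\{d,n\}$. Take $a=(2,\dots,2)$ and $b=0$. Thresholds at $1/2$ and $3/2$ realize a star with $m$ leaves, so $\Lambda_n\ge\sqrt m$.

For the upper bound, the anchors determine the direction of a stump in each coordinate. Every pattern graph is thus a union of at most $d$ chains, and has at most $d$ vertices with exactly $j$ positive entries. Let $A_j$ be the adjacency block between layers $j$ and $j+1$. Two vertices of layer $j$ have at most one common neighbor in layer $j+1$. Hence $A_jA_j^\top$ has diagonal entries at most $d$, other entries at most $1$, and row sums at most $2d$. Writing $\psi_j$ for the restriction of a unit vector to layer $j$, we get
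\[
2\sum_j\psi_j^\top A_j\psi_{j+1}\le\sqrt{2d}\sum_j\bigl(\|\psi_j\|^2+\|\psi_{j+1}\|^2\bigr)\le2\sqrt{2d}.
\]
Theorem~\ref{thm:spectral} now gives the claims for $B=\infty$.

Finally, let $1\le B<\infty$ and $\fs=Bh$, and use \eqref{eq:identity}. Given the $Z_i$, the labels $Y_i$ differ from $u_i^\star$ independently with probability $\eta$. If $\dist(u,u^\star)=j$, then $\Delta_u\le j$ and
\[
\E[e^{-B\Delta_u/2}\mid Z_1,\dots,Z_{N+1}]=\bigl((1-\eta)e^{-B/2}+\eta e^{B/2}\bigr)^j=\cosh(B/2)^{-j}.
\]
The set $U$ is a union of at most $2d$ chains, so at most $2d(2j+1)$ of its elements lie at distance $j$ from $u^\star$. Therefore
\[
\E\,\cE[\fh_B]\le\frac{4d}{N+1}\sum_{j\ge1}j(2j+1)\cosh(1/2)^{1-j}\le\frac{Cd}N.\qedhere
\]
\end{proof}

\subsection{Proof of the Bound for Constant Magnitude}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Write $\fh=\hat B\hat g$, with $\hat B\in[0,\infty]$ and $\hat g$ taking values in $\{\pm1\}$. Let $\theta=\frac12P\{\hat g=-1\}+\frac12Q\{\hat g=1\}$. Then
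\[
\cR[\fh]=(1-\theta)e^{-\hat B/2}+\theta e^{\hat B/2}\ge\sqrt\theta.
\]
Indeed, the middle expression is at least $2\sqrt{\theta(1-\theta)}$ for $\theta\le1/2$, and at least $1$ for $\theta>1/2$.

We may assume that $n=\min\{v,N\}\ge1$. Use the construction of Lemma~\ref{lem:lower} with $B=\infty$, $V=\{\pm1\}^n$ and $y$ uniform. Let $W\le n$ count the indices with $\hat g(x_i)\ne y_i$. Then $\theta\ge W/(6N)$. On $\Omega_i$, the estimate is wrong at $x_i$ for exactly one of $y$ and $y^i$, so \eqref{eq:coupling} gives $\E W\ge n/(2e)$. Consequently,
\[
\E\,\cR[\fh]\ge\frac{\E\sqrt W}{\sqrt{6N}}\ge\frac{\E W}{\sqrt{6Nn}}\ge\frac1{14}\sqrt{\frac nN}.
\]

It remains to treat the boosting algorithm. It starts from zero. At each iteration it gives positive weights to the observations, and computes the weighted masses $\hat a(A)$ and $\hat b(A)$ of the two samples in each leaf $A$. It splits greedily to increase
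\[
\sum_A\frac{(\hat a(A)-\hat b(A))^2}{4(\hat a(A)+\hat b(A))},
\]
stopping at the leaf limit or when no split has positive gain. It then adds $2\nu(\hat a(A)-\hat b(A))/(\hat a(A)+\hat b(A))$ on each leaf, where $\nu$ is the learning rate.

The displayed sum is at most a quarter of the total weight, with equality exactly when no leaf contains observations from both samples. If a stump separates $P$ and $Q$, the best root splits are therefore exactly the allowed separating ones, whatever the weights. The tie-breaking rule selects the same split at every iteration, and no further split has positive gain. After $K$ iterations and clipping at $B_N$, the output has constant magnitude $\min\{2\nu K,B_N\}$. Since $v\ge1$ for stumps, the first part applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aden-Ali et~al.(2023)]{ACSZ}
I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty, and N.~Zhivotovskiy. Optimal PAC bounds without uniform convergence. In \emph{FOCS}, 2023.

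\bibitem[Awaya et~al.(2025)]{AXM}
N.~Awaya, Y.~Xu, and L.~Ma. Two-sample comparison through additive tree models for density ratios. arXiv:2508.03059, 2025.

\bibitem[Bollob\'as et~al.(2018)]{BLL}
B.~Bollob\'as, J.~Lee, and S.~Letzter. Eigenvalues of subgraphs of the cube. \emph{European Journal of Combinatorics}, 70, 2018. Numbering as in arXiv:1605.06360.

\bibitem[Erd\H{o}s(1964)]{Erd}
P.~Erd\H{o}s. On extremal problems of graphs and generalized graphs. \emph{Israel Journal of Mathematics}, 2, 1964.

\bibitem[Freund et~al.(2004)]{FMS}
Y.~Freund, Y.~Mansour, and R.~E. Schapire. Generalization bounds for averaged classifiers. \emph{Annals of Statistics}, 32, 2004.

\bibitem[Friedman and Tillich(2005)]{FT}
J.~Friedman and J.-P. Tillich. Generalized Alon--Boppana theorems and error-correcting codes. \emph{SIAM Journal on Discrete Mathematics}, 19, 2005.

\bibitem[Gao and Qian(2026)]{GQ}
P.~Gao and J.~Qian. A minimax optimal leave one out bound for bounded losses. arXiv:2611.31972, 2026.

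\bibitem[Guingona and Hill(2011)]{GH}
V.~Guingona and C.~D. Hill. On VC-density over indiscernible sequences. arXiv:1108.2554, 2011.

\bibitem[Hanneke(2016)]{Han}
S.~Hanneke. Refined error bounds for several learning algorithms. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Hanneke and Yang(2015)]{HY}
S.~Hanneke and L.~Yang. Minimax analysis of active learning. \emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem[Haussler et~al.(1994)]{HLW}
D.~Haussler, N.~Littlestone, and M.~K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 115, 1994.

\bibitem[H{\o}gsgaard et~al.(2026)]{HRW}
M.~M. H{\o}gsgaard, P.~Rebeschini, and T.~Wegel. Aggregation with exponential weights is optimal in expectation. arXiv:2607.02247, 2026.

\bibitem[Liu et~al.(2026)]{LFSG}
R.-R. Liu, J.~Fan, L.~Shi, and Z.-C. Guo. Unbounded density ratio estimation and its application to covariate shift adaptation. arXiv:2603.29725, 2026.

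\bibitem[Liu and Guo(2026)]{LG}
R.-R. Liu and Z.-C. Guo. Hellinger decision trees for density ratio estimation: Finite-sample guarantees. arXiv:2611.25936, 2026.

\bibitem[Mathiasen et~al.(2026)]{MQZ}
M.~E. Mathiasen, J.~Qian, and N.~Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

\bibitem[Rhodes et~al.(2020)]{RXG}
B.~Rhodes, K.~Xu, and M.~U. Gutmann. Telescoping density-ratio estimation. In \emph{NeurIPS}, 2020.

\bibitem[Samorodnitsky(2008)]{Sam}
A.~Samorodnitsky. A modified logarithmic Sobolev inequality for the Hamming cube and some applications. arXiv:0807.1679, 2008.

\bibitem[Schapire and Singer(1999)]{SS}
R.~E. Schapire and Y.~Singer. Improved boosting algorithms using confidence-rated predictions. \emph{Machine Learning}, 37, 1999.

\bibitem[Shelah(2014)]{She}
S.~Shelah. Strongly dependent theories. \emph{Israel Journal of Mathematics}, 204, 2014.

\bibitem[Vovk(1998)]{Vovk}
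V.~Vovk. A game of prediction with expert advice. \emph{Journal of Computer and System Sciences}, 56, 1998.

\bibitem[Xu et~al.(2025)]{XYH}
S.~Xu, Z.~Yu, and J.~Huang. Estimating unbounded density ratios: Applications in error control under covariate shift. arXiv:2504.01031, 2025.

\end{thebibliography}
\end{document}
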